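\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\e}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\boldsymbol\delta}
\newcommand{\zero}{\mathbf 0}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\topk}{\operatorname{top}}
\newcommand{\preck}{Prec$_{@k}$\xspace}
\newcommand{\loo}{\textbf{LOO-GD}\xspace}
\newcommand{\xgd}{\textbf{X-GD}\xspace}

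\title{The Gradient Complexity of Online Learning\\ with Non-decomposable Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kar, Narasimhan and Jain (2014) proposed an online model for non-decomposable losses, such as the surrogates for precision$@k$ and partial AUC, in which the learner pays the increase in the loss caused by each new point. These penalties are non-convex, although their running sums are convex. Their algorithm has low regret but solves a batch problem in every round. We determine, up to constant factors, how many gradients are needed in this model. Over $T$ rounds and with $Q$ gradient calls, the optimal dimension-free average regret is $\Theta(T^{-1/2}+Q^{-1/4})$. Regret $\epsilon$ therefore costs $\Theta(\epsilon^{-4})$ calls, compared with $\epsilon^{-2}$ for point losses and $\epsilon^{-6}$ from the usual analysis of Follow-the-Regularized-Leader. For $\beta$-smooth losses the cost is $\Theta(\epsilon^{-2}\min\{\epsilon^{-2},\sqrt{\beta/\epsilon}\})$. At every level of smoothness, this is the cost of solving $\epsilon^{-2}$ batch problems from scratch. The non-smooth upper bound comes from a new deterministic subgradient method that queries at leave-one-out points. The lower bounds hold for all randomized learners. We also show that the gap from point losses is purely computational: without a limit on gradient calls, the model reduces exactly to online linear optimization. For precision$@k$ and partial AUC we make this reduction explicit, which gives online gradient methods with $\OO(1/\sqrt T)$ regret that never solve a batch problem.
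\end{abstract}

\section{Introduction}
In retrieval, medical screening and other tasks with rare positives, a predictor is judged by the top of its ranked list. Measures such as precision at $k$ (\preck) and partial area under the ROC curve (pAUC) capture this, and they have well known convex surrogates \cite{Joachims05,NA13}. These surrogates are \emph{non-decomposable}: what one point contributes depends on all the others. As a result, the methods that make point losses cheap to optimize, above all online gradient descent \cite{Zinkevich03}, do not apply to them directly.

Kar, Narasimhan and Jain \cite{KNJ14} gave an online model for such losses. If $F_t(\w)$ is the loss of the predictor $\w$ on the first $t$ points, the penalty in round $t$ is $\LL_t=F_t-F_{t-1}$. They proved that if each $F_t$ is convex and each $\LL_t$ is Lipschitz, then Follow-the-Regularized-Leader (FTRL) has average regret $\OO(1/\sqrt T)$, even though $\LL_t$ need not be convex. They also noted that FTRL does not scale, since every round requires the solution of a batch problem, and for this reason they turned to mini-batch methods on randomly ordered data.

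This leaves a basic question about their model. Does it have a counterpart of online gradient descent, which attains the optimal regret with a few gradients per round? If it does not, how much work is needed?

\subsection{Our Contributions}
Our main result (Theorem~\ref{thm:main}) is the optimal trade-off between regret and gradient calls, up to absolute constants, for every horizon, budget and level of smoothness. Table~\ref{tab:rates} lists its main cases. Average regret $\epsilon$ requires
\[
\Theta\Big(\epsilon^{-2}\cdot\min\big\{\epsilon^{-2},\sqrt{\beta/\epsilon}\big\}\Big)
\]
calls when the average loss is $\beta$-smooth, $1\le\beta\le\infty$. The first factor is the number of steps that online gradient descent takes on point losses. The second is the classical cost of minimizing one convex function to accuracy $\epsilon$ \cite{NY83}. Thus a general purpose learner must spend as much on each step as a batch solver spends on an entire problem, and this much is enough.

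\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Losses} & \textbf{Calls for regret $\epsilon$} & \textbf{Regret with $T$ calls}\\\hline
Point losses \cite{Zinkevich03} & $\OO(\epsilon^{-2})$ & $\Theta(T^{-1/2})$\\\hline
Non-decomposable, via FTRL \cite{KNJ14} & $\OO(\epsilon^{-6})$ & $\OO(T^{-1/6})$\\\hline
Non-decomposable (this paper) & $\Theta(\epsilon^{-4})$ & $\Theta(T^{-1/4})$\\\hline
Non-decomposable, $\beta=1$ (this paper) & $\Theta(\epsilon^{-5/2})$ & $\Theta(T^{-2/5})$\\\hline
\end{tabular}
\caption{Dimension-free bounds on gradient calls and average regret. The second row implements FTRL with the subgradient method (see Section~\ref{sec:upper}).}
\label{tab:rates}
\end{table}

For the non-smooth upper bound we introduce a subgradient method, \loo, that keeps a table of tangents to the cumulative loss. It refreshes each tangent at a point from which that tangent's own influence has been removed. The squared gradient norms, which add up in the usual analysis of subgradient methods, then telescope.

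For the lower bound we construct convex cumulative losses that charge the learner a constant in a whole neighborhood of its position, and charge the best predictor almost nothing. The direction that avoids the charge is hidden in a hard batch problem. We chain $\epsilon^{-2}$ such problems so that they must be solved one after another.

Finally, we show that when gradient calls are not counted, the model reduces to online linear optimization in any norm, with no loss in the regret (Theorem~\ref{thm:linear}). For \preck and pAUC, the two measures studied in \cite{KNJ14}, we implement the reduction by a simple exchange rule (Theorem~\ref{thm:exchange}). The resulting methods use the structure of these losses, and so are not subject to the lower bound.

\subsection{Related Work}
Much of the work following \cite{KNJ14} obtains cheap updates for particular families of measures on i.i.d.\ or randomly ordered data. Examples include concave and pseudo-linear functions of the confusion matrix \cite{NKJ15,Kotlowski24}, precision at the top \cite{KNJ15}, rate-based objectives \cite{Eban17} and distributionally robust risks \cite{Levy20}. We study adversarial streams and general convex stable losses, for which FTRL \cite{KNJ14} is the closest earlier result. We know of no previous lower bound on gradient calls in this model beyond those inherited from convex penalties.

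Non-convex penalties with a convex sum were studied in \cite{Garber20,Sherman21}. There only the total is convex, the penalties are smooth, and the order is random. For arbitrary Lipschitz penalties, an offline optimization oracle gives regret that depends polynomially on the dimension \cite{AGH19,SN20}. Trade-offs between regret and other kinds of oracle calls appear in \cite{HK16,Aggarwal26}. Amir et al.\ \cite{Amir21} prove an $\Omega(\epsilon^{-4})$ bound for a different problem, that of generalizing from full-batch gradients of a decomposable loss. Decomposable losses are easy in our setting, because gradients on prefixes of the stream are available.

We build on several known techniques. Tables of gradients or tangents are standard in finite-sum optimization \cite{SAGA,Mairal15}, and Point-SAGA \cite{Defazio16} adds back a stored gradient before taking a proximal step. In our method all entries of the table belong to one changing function, and no proximal step is taken. Our lower bound uses Nemirovski's function \cite{NY83} as a component, with random embedding as in \cite{WS16} and local smoothing in the spirit of \cite{GN15}. The upper bound for smooth losses is a direct combination of FTRL with an accelerated method \cite{BT09}; what is new in that case is its optimality.

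\section{Problem Formulation}
\label{sec:formulation}
Let $\W$ be a non-empty closed convex subset of the Euclidean unit ball of $\R^d$, and let $\Pi_\W$ be the projection onto it. Data points $(\x_t,y_t)$, with $\norm{\x_t}\le1$ and $y_t\in\{-1,1\}$, arrive in an arbitrary order. For a loss function $\ell$ we write
\[
F_t(\w)=\ell(\x_{1:t},y_{1:t},\w),\qquad F_0=0,\qquad \LL_t=F_t-F_{t-1}.
\]
The learner chooses $\w_t\in\W$ before the $t$-th point arrives. Following \cite{KNJ14}, its average regret is
\[
R(T)=\frac1T\Big(\sum_{t=1}^T\LL_t(\w_t)-\min_{\w\in\W}F_T(\w)\Big).
\]

\begin{defn}
The sequence $F_1,\ldots,F_T:\R^d\to\R$ is \emph{stable with constants $G_t$} if every $F_t$ is convex and every $\LL_t$ is $G_t$-Lipschitz. We say \emph{stable} when $G_t=1$. The sequence is \emph{$\beta$-smooth} if every $F_t/t$ has a $\beta$-Lipschitz gradient. The value $\beta=\infty$ imposes no condition.
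\end{defn}

Stability is the hypothesis of \cite[Theorem 1]{KNJ14}, except that we impose it on $\R^d$ rather than on $\W$, as our methods evaluate gradients outside $\W$. The two examples below satisfy it on $\R^d$ with suitable constants. We write $\topk_k(a_1,\ldots,a_n)$ for the sum of the $k$ largest of the $a_i$, and $(a)_+=\max\{a,0\}$.

\medskip\noindent\textbf{Precision$\mathbf{@k}$.} For a fraction $\kappa\in(0,1]$ and $k_t=\lceil\kappa t\rceil$, the surrogate used in \cite{KNJ14} is
\begin{equation}
\label{eq:prec}
F_t(\w)=2\topk_{k_t}\big(\x_i^\top\w-y_i:\ i\le t\big)-\sum_{i\le t}\big((1+y_i)\x_i^\top\w-y_i\big).
\end{equation}
Taking $k_t$ to be the number of positives so far gives their surrogate for the precision-recall break even point (PRBEP).

\medskip\noindent\textbf{Partial AUC.} Let $t_+$ and $t_-$ count the positives and negatives among the first $t$ points. The surrogate for false positive rates in $[0,\kappa]$ is
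\begin{equation}
\label{eq:pauc}
F_t(\w)=\sum_{i\le t:\,y_i=1}\topk_{\lceil\kappa t_-\rceil}\big((1-\w^\top(\x_i-\x_j))_+:\ j\le t,\ y_j=-1\big).
\end{equation}

\medskip\noindent\textbf{Gradient calls.} A general purpose learner sees the stream only through a first-order oracle. After round $t$ it may submit any number of pairs $(t',\z)$ with $t'\le t$, adaptively, and for each it receives $F_{t'}(\z)$ and a subgradient of $F_{t'}$ at $\z$. For a structural SVM surrogate, a call is one run of loss-augmented inference. As is common in oracle lower bounds, queries are bounded: $\norm\z\le\rho$, where $\rho\ge4\sqrt T$ is an arbitrary number that does not depend on $d$. None of our regret bounds depends on $\rho$.

For given $d$ and $\W$, consider the least worst-case expected value of $R(T)$ over stable $\beta$-smooth sequences that a randomized learner can achieve with at most $Q$ calls in total. We denote by $R^\ast(T,Q,\beta)$ the supremum of this quantity over $d$ and $\W$.

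\section{Gradient Complexity of Online Learning}
For a differentiable convex point loss, $F_t-F_{t'}$ is convex and two calls give its gradient. Online gradient descent on $\epsilon^{-2}$ blocks of rounds then has regret $\OO(\epsilon)$. Our main result shows that non-decomposable losses are polynomially harder.

\begin{thm}
\label{thm:main}
For all integers $T,Q\ge1$ and all $\beta\in[1,\infty]$,
\[
R^\ast(T,Q,\beta)=\Theta\left(\frac1{\sqrt T}+\min\left\{\frac1{Q^{1/4}},\ \Big(\frac{\beta}{Q^2}\Big)^{1/5}\right\}\right),
\]
where the implied constants are absolute. The upper bound is attained by deterministic learners. The lower bound holds for an oblivious adversary, with $\W$ the unit ball in dimension $\mathrm{poly}(T,\rho)$.
\end{thm}

In particular, the $\OO(1/\sqrt T)$ regret of FTRL takes $\Theta(T)$ gradients per round in general, and $\Theta(T^{1/4})$ per round when $\beta=1$. Appendix~\ref{app:main} derives the theorem from Theorems~\ref{thm:loo}, \ref{thm:smooth} and~\ref{thm:lower} below. We begin with the case of unlimited calls, which motivates our algorithm.

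\subsection{Reduction to Linear Penalties}
A tangent to $\LL_t$ need not lie below $\LL_t$, so the usual linearization fails. We linearize the cumulative losses instead. Suppose that affine functions $\tau_0=0,\tau_1,\ldots,\tau_T$ satisfy
\begin{equation}
\label{eq:cert}
\tau_t\le F_t\qquad\text{and}\qquad\tau_t(\w_t)-\tau_{t-1}(\w_t)\ge\LL_t(\w_t),
\end{equation}
and let $\g_t=\nabla\tau_t-\nabla\tau_{t-1}$. Then $F_T(\w)\ge\tau_T(\w)\ge\sum_t\big(\LL_t(\w_t)+\ip{\g_t}{\w-\w_t}\big)$, that is,
\begin{equation}
\label{eq:lin}
\sum_{t=1}^T\LL_t(\w_t)-F_T(\w)\le\sum_{t=1}^T\ip{\g_t}{\w_t-\w}\qquad\text{for all }\w.
\end{equation}
Such functions can always be found, with small $\g_t$, whatever the learner plays.

\begin{thm}
\label{thm:linear}
Let every $F_t$ be convex, and let every $\LL_t$ be $G_t$-Lipschitz in some norm on $\R^d$ with dual norm $\norm\cdot_\ast$. For any plays $\w_1,\ldots,\w_T$ there are vectors $\g_t$, each determined by $F_{1:t}$ and $\w_{1:t}$, such that $\norm{\g_t}_\ast\le G_t$ and \eqref{eq:lin} holds.
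\end{thm}

See Appendix~\ref{app:linear} for a proof. Every guarantee for a deterministic online linear optimization algorithm thus carries over to non-decomposable losses with the same constants. The difficulty lies in computing $\g_t$, since the condition $\tau_t\le F_t$ is global.

\subsection{Low Regret with Few Gradients}
\label{sec:upper}
Consider first what FTRL costs. To reach regret $\epsilon$, we may group the rounds into $\epsilon^{-2}$ epochs and minimize $F_t/T+\frac\epsilon2\norm\w^2$ after each. The analysis needs the minimizer to within distance $\epsilon$, which strong convexity guarantees once the objective is within about $\epsilon^3$ of its minimum. The standard bound for the subgradient method is then $\epsilon^{-4}$ calls per epoch, even from a warm start, and $\epsilon^{-6}$ in all.

Algorithm~\ref{algo:loo} does not try to locate the minimizer. It satisfies \eqref{eq:cert} in an amortized sense, with $\tau_t$ the average of $M$ tangents whose slopes $\h_1,\ldots,\h_M$ it stores. After each epoch it replaces the tangents one at a time, and then takes a descent step along the change in their average slope.

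\begin{algorithm}[t]
\caption{\loo: Leave-One-Out Gradient Descent}
\label{algo:loo}
\begin{algorithmic}[1]
\REQUIRE Epoch boundaries $0=t_0<t_1<\dots<t_N=T$, table size $M$, step length $\eta$
\STATE $\w_1\leftarrow\Pi_\W(\zero)$,\quad $\h_1,\ldots,\h_M\leftarrow\zero$,\quad $\gamma\leftarrow4\eta/M$,\quad $\alpha\leftarrow1-1/M$
\FOR{$j=1,\ldots,N$}
  \STATE Play $\w_j$ in rounds $t_{j-1}+1,\ldots,t_j$
  \STATE $\vv\leftarrow\zero$,\quad $\g_j\leftarrow\zero$
  \FOR{$i=1,\ldots,M$}
    \STATE Obtain a subgradient $\h$ of $F_{t_j}$ at $\w_j+\alpha\vv+\gamma\h_i$ \hfill\COMMENT{add back the old slope}
    \STATE $\vv\leftarrow\alpha\vv-\gamma(\h-\h_i)$,\quad $\g_j\leftarrow\g_j+(\h-\h_i)/M$
    \STATE $\h_i\leftarrow\h$
  \ENDFOR
  \STATE $\w_{j+1}\leftarrow\Pi_\W(\w_j-\eta\g_j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:loo}
Let $F_{1:T}$ be stable with constants $G_t$, and let $\mu_j=\sum_{t_{j-1}<t\le t_j}G_t$. Then \loo makes $NM$ calls, and for every $\w\in\W$ its total penalty is at most
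\[
F_T(\w)+\frac{\norm\w^2}{2\eta}+4\eta\sum_{j=1}^N\mu_j^2+\frac{6\eta}M\Big(\sum_{j=1}^N\mu_j\Big)^2.
\]
If $G_t=1$, the epoch lengths differ by at most one, $M=N$ and $\eta=\sqrt N/(5T)$, then $R(T)\le6/\sqrt N$ and all queries have norm at most $4\sqrt T$.
\end{thm}

See Appendix~\ref{app:loo} for a proof. The term $\gamma\h_i$ in the query is the key to this bound. To see its role, drop the projection, and take $\alpha=1$ and $\eta=\gamma M$. The query point is then $-\gamma\sum_{i'\ne i}\h_{i'}$, the iterate computed from all slopes except the one being replaced. In the usual analysis, each subgradient step contributes an error proportional to $\gamma\norm{\h-\h_i}^2$, which need not be small for a non-smooth loss. At the leave-one-out point the error becomes $\gamma(\norm\h^2-\norm{\h_i}^2)$, and this telescopes over the entire stream. The damping factor $\alpha$ keeps the queries close enough to $\w_j$ for stability to be useful.

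For smooth losses it suffices to track the leader with an accelerated method.

\begin{thm}
\label{thm:smooth}
For $1\le\beta<\infty$ and every integer $1\le N\le T$, there is a deterministic learner that makes at most $5\sqrt\beta N^{5/4}$ calls and has $R(T)\le4/\sqrt N$ on all stable $\beta$-smooth sequences.
\end{thm}

See Appendix~\ref{app:smooth} for a proof.

\subsection{Lower Bounds}
Both algorithms do as much work in one epoch as a batch solver, although the loss changes very little from one epoch to the next. One might hope to share this work across epochs. The next result rules that out.

\begin{thm}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all integers $1\le r\le N\le T/2$. Let $\W$ be the unit ball in a suitable dimension $d=\mathrm{poly}(T,\rho)$. For every randomized learner that makes at most $Nr/2$ calls, there is a stable $(r^2/\sqrt N)$-smooth sequence on which $\E R(T)\ge c/\sqrt N$.
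\end{thm}

The proof, given in Appendix~\ref{app:lower}, rests on the following functions. Let $q=4r$, and view $\zeta\in\R^{N\times q}$ as $N$ blocks of $q$ coordinates. The coordinate $\zeta_{j,k}$ will measure how far a predictor falls short of the best one along a hidden direction. Set $a_0=b_0=0$, and for $1\le j\le N$ define
\begin{gather*}
a_j=\frac1q\sum_{k=1}^q(\zeta_{j,k})_+,\qquad b_j=\frac1q\sum_{k=1}^q(-\zeta_{j,k})_+,\qquad m_j=\max_{k\le q}\,(\zeta_{j,k})_+,\qquad p_j=\min\{a_j,\tfrac12\},\\
A_j=4b_{j-1}+\big(2m_j+b_j-p_j-4a_{j-1}\big)_+,\qquad\qquad P_j=\max\{p_j,\,4a_{j-1}\}.
\end{gather*}

\begin{lem}[Structural Lemma]
\label{lem:struct}
The functions $A_j$ and $P_j$ are non-negative and depend only on blocks $j-1$ and $j$. Moreover:
\begin{enumerate}
\item $A_j+\theta P_j$ is convex for every $\theta\in[0,1]$, and $A_j+P_j\le7\norm\zeta_\infty$.
\item $A_j$ is $5$-Lipschitz and $P_j$ is $(4/\sqrt q)$-Lipschitz in the Euclidean norm.
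\item Fix $1\le J\le N$ and $0\le K<r$. Call $(j,k)$ \emph{hidden} if $j>J$, or if $j=J$ and $k>K$. Consider the set of all $\zeta$ with $\big|\zeta_{j,k}-(1-\frac k{4q})\big|\le\frac1{9q}$ for every hidden $(j,k)$. On this set $P_J\ge\frac12$, and the functions $A_1,\ldots,A_N,P_1,\ldots,P_J$ depend on no hidden coordinate other than $\zeta_{J,K+1}$.
\end{enumerate}
\end{lem}

See Appendix~\ref{app:struct} for a proof. The adversary first builds up $\sum_jA_j$, and then adds $P_1,\ldots,P_N$ in turn. The learner pays for $P_j$ unless it has made progress on a constant fraction of block $j$. A convex penalty such as $a_j$ would reveal the direction of progress in a single gradient. The truncated penalty $p_j$ is flat and reveals nothing, and its concave kink is cancelled by the term $-p_j$ that was placed in $A_j$ beforehand. The learner can explore $A_j$ only through the maximum $m_j$, which yields one direction per call. The term $-4a_{j-1}$ keeps block $j$ invisible until block $j-1$ has been solved.

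The hard sequences come from a single permutation-invariant loss. Each of them is specified by a sign vector, which we may regard as a data point $\x\in\{\pm d^{-1/2}\}^d$. Call the sequence $F^\x_{1:T}$ and put $\ell(\x_{1:t},\w)=\frac1{3t}\sum_{i\le t}F_t^{\x_i}(\w)$. For $t\ge2$ the penalty of this loss is
\[
\frac1{3t}\Big(\sum_{i\le t}\LL_t^{\x_i}+F_{t-1}^{\x_t}-\frac1{t-1}\sum_{i<t}F_{t-1}^{\x_i}\Big),
\]
which is $1$-Lipschitz. So $\ell$ is stable on every stream, and on a constant stream it equals $F^\x_t/3$.

\section{Online Gradient Methods for \texorpdfstring{\preck}{Prec@k} and pAUC}
By Theorem~\ref{thm:lower}, a faster method must use more about the loss than its gradients. For \eqref{eq:prec} and \eqref{eq:pauc} we can construct the functions in \eqref{eq:cert} directly. The sum over any $k$ indices is a lower bound on a top-$k$ sum. The next lemma shows that one exchange raises this lower bound by at least as much as a new point raises the top-$k$ sum, however poor the current set of indices is.

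\begin{lem}
\label{lem:exchange}
Let $\phi_1,\ldots,\phi_n\in\R$, and let $I\subseteq\{1,\ldots,n-1\}$ have $k$ elements. Let $i^+$ maximize $\phi_i$ over $\{1,\ldots,n\}\setminus I$, and let $i^-$ minimize $\phi_i$ over $I\cup\{i^+\}$. Then
\begin{align*}
\topk_{k+1}(\phi_{1:n})-\topk_k(\phi_{1:n-1})&\le\phi_{i^+},\\
\topk_k(\phi_{1:n})-\topk_k(\phi_{1:n-1})&\le\phi_{i^+}-\phi_{i^-}.
\end{align*}
\end{lem}

Algorithm~\ref{algo:xgd} applies this rule to \preck. For pAUC we run one copy of the rule for each positive point, as described in Appendix~\ref{app:exchange}.

\begin{algorithm}[t]
\caption{\xgd: Gradient Descent with Exchanges, for \preck and PRBEP}
\label{algo:xgd}
\begin{algorithmic}[1]
\REQUIRE Step length $\eta$
\STATE $\w_1\leftarrow\Pi_\W(\zero)$,\quad $I\leftarrow\emptyset$
\FOR{$t=1,\ldots,T$}
  \STATE Play $\w_t$, receive $(\x_t,y_t)$, and compute $\phi_i=\x_i^\top\w_t-y_i$ for $i\le t$
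  \STATE Add to $I$ an index $i^+\notin I$ with largest $\phi_i$, and set $\g_t\leftarrow2\x_{i^+}-(1+y_t)\x_t$
  \IF{$|I|>k_t$}
    \STATE Remove from $I$ an index $i^-$ with smallest $\phi_i$, and set $\g_t\leftarrow\g_t-2\x_{i^-}$
  \ENDIF
  \STATE $\w_{t+1}\leftarrow\Pi_\W(\w_t-\eta\g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:exchange}
For \preck and PRBEP, \xgd with $\eta=1/(6\sqrt T)$ has $R(T)\le6/\sqrt T$. Round $t$ takes $\OO(td)$ time and one projection. For pAUC, the variant in Appendix~\ref{app:exchange}, with a step length depending on $T_+,T_-\ge1$, satisfies
\[
\frac1{T_+\lceil\kappa T_-\rceil}\Big(\sum_{t=1}^T\LL_t(\w_t)-\min_{\w\in\W}F_T(\w)\Big)\le\sqrt{\frac4{T_+}+\frac{16}{\kappa^2T_-}}.
\]
Its round $t$ takes $\OO(td+t_+t_-)$ time and one projection.
\end{thm}

See Appendix~\ref{app:exchange} for the proofs. These are the rates in $T$, $T_+$ and $T_-$ that \cite{KNJ14} gives for FTRL. For \preck, a round now costs no more, up to a constant, than scoring the points seen so far.

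Two questions remain open. Our lower bound needs a large dimension, and it bounds the smoothness of the average loss rather than that of each penalty. We have not determined the gradient complexity when the dimension is small or when each penalty is smooth. We also do not know whether \preck admits $\OO(1/\sqrt T)$ regret in time nearly linear in $Td$.

\appendix
\allowdisplaybreaks

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}
We use the sandwich theorem \cite[Section 3.3]{BL06}: if a finite convex function on $\R^d$ lies above a finite concave function, then some affine function lies between them. In this proof $\norm\cdot$ is the given norm.

We construct the functions in \eqref{eq:cert} by induction, starting from $\tau_0=F_0=0$. If $\tau_{t-1}\le F_{t-1}$, then for all $\w$,
\[
F_t(\w)-\tau_{t-1}(\w)\ \ge\ \LL_t(\w)\ \ge\ \LL_t(\w_t)-G_t\norm{\w-\w_t}.
\]
The left side is convex and the right side is concave. Let $\chi$ be an affine function between them, and put $\tau_t=\tau_{t-1}+\chi$ and $\g_t=\nabla\chi$. The upper bound on $\chi$ gives $\tau_t\le F_t$. The lower bound at $\w_t$ gives $\chi(\w_t)\ge\LL_t(\w_t)$. The lower bound at $\w_t-s\uu$, as $s\to\infty$, gives $\ip{\g_t}\uu\le G_t\norm\uu$ for every $\uu$. Thus $\norm{\g_t}_\ast\le G_t$ and \eqref{eq:cert} holds, which implies \eqref{eq:lin}. \qed

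\section{Proof of Theorem~\ref{thm:loo}}
\label{app:loo}
Write $f_j=F_{t_j}$, $c_j=f_j-f_{j-1}$ and $\Lambda=\sum_j\mu_j$. The total penalty is $\sum_jc_j(\w_j)$. Each $c_j$ is $\mu_j$-Lipschitz, so each $f_j$ is $\Lambda$-Lipschitz.

Let $\z_{j,i}$ be the $i$-th query of epoch $j$, and let $\h_{j,i}$ be the subgradient returned. By convexity, the tangent
\[
\tau_{j,i}(\w)=f_j(\z_{j,i})+\ip{\h_{j,i}}{\w-\z_{j,i}}
\]
lies below $f_j$. With $\h_{0,i}=\zero$ and $\tau_{0,i}=0$, the same holds for $j=0$. Put
\[
\bar\tau_j=\frac1M\sum_{i=1}^M\tau_{j,i},\qquad H_j=\frac1M\sum_{i=1}^M\norm{\h_{j,i}}^2\le\Lambda^2.
\]
Fix $\w\in\W$ and an epoch $j$. Let $\dd_i=\h_{j,i}-\h_{j-1,i}$ and $\e_i=\z_{j,i}-\w_j$. Let $\vv_0=\zero$, and let $\vv_i$ be the value of $\vv$ after step $i$. The updates give $\g_j=\frac1M\sum_i\dd_i$ and
\begin{equation}
\label{eq:v}
\alpha\vv_{i-1}=\e_i-\gamma\h_{j-1,i},\qquad\vv_i=\e_i-\gamma\h_{j,i}.
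\end{equation}
Define $V\ge0$ by $V^2=\norm{\vv_M}^2+\frac1M\sum_{i<M}\norm{\vv_i}^2$.

\medskip\noindent\textbf{Replacing a tangent.} The affine function $\tau_{j,i}-\tau_{j-1,i}$ has slope $\dd_i$. Its value at $\z_{j,i}$ is at least $c_j(\z_{j,i})\ge c_j(\w_j)-\mu_j\norm{\e_i}$. Evaluating it at $\w$ and averaging over $i$ gives
\begin{equation}
\label{eq:epoch}
c_j(\w_j)\le\bar\tau_j(\w)-\bar\tau_{j-1}(\w)+\frac1M\sum_i\ip{\dd_i}{\e_i}+\frac{\mu_j}M\sum_i\norm{\e_i}+\ip{\g_j}{\w_j-\w}.
\end{equation}
We bound the last three terms in order.

\medskip\noindent\textbf{The leave-one-out term.} Taking squared norms in \eqref{eq:v} and subtracting,
\[
2\gamma\ip{\dd_i}{\e_i}=\alpha^2\norm{\vv_{i-1}}^2-\norm{\vv_i}^2+\gamma^2\big(\norm{\h_{j,i}}^2-\norm{\h_{j-1,i}}^2\big).
\]
We sum over $i$ and use $\vv_0=\zero$, $1-\alpha^2\ge1/M$ and $\gamma M=4\eta$ to get
\begin{equation}
\label{eq:t1}
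\frac1M\sum_i\ip{\dd_i}{\e_i}\le-\frac{V^2}{8\eta}+\frac\gamma2(H_j-H_{j-1}).
\end{equation}

\medskip\noindent\textbf{The distance term.} By \eqref{eq:v}, $\norm{\e_i}\le\norm{\vv_i}+\gamma\Lambda$. Since $\frac1M\sum_{i\le M}\norm{\vv_i}^2\le V^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:t2}
\frac{\mu_j}M\sum_i\norm{\e_i}\le\mu_jV+\gamma\Lambda\mu_j.
\end{equation}

\medskip\noindent\textbf{The descent term.} Again by \eqref{eq:v},
\[
4\eta\,\g_j=\gamma\sum_i\dd_i=\sum_i(\alpha\vv_{i-1}-\vv_i)=-\vv_M-\frac1M\sum_{i<M}\vv_i.
\]
Hence $16\eta^2\norm{\g_j}^2\le2V^2$, or $\frac\eta2\norm{\g_j}^2\le\frac{V^2}{16\eta}$. Expanding $\norm{\w_{j+1}-\w}^2\le\norm{\w_j-\eta\g_j-\w}^2$ now gives
\begin{equation}
\label{eq:t3}
\ip{\g_j}{\w_j-\w}\le\frac{\norm{\w_j-\w}^2-\norm{\w_{j+1}-\w}^2}{2\eta}+\frac{V^2}{16\eta}.
\end{equation}

\medskip\noindent\textbf{Summing over epochs.} Substitute \eqref{eq:t1}--\eqref{eq:t3} into \eqref{eq:epoch}. The terms involving $V$ add up to $\mu_jV-V^2/(16\eta)\le4\eta\mu_j^2$. Apart from $\gamma\Lambda\mu_j$, all other terms telescope in $j$. Therefore
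\[
\sum_{j=1}^Nc_j(\w_j)\le\bar\tau_N(\w)+\frac{\norm{\w_1-\w}^2}{2\eta}+4\eta\sum_{j=1}^N\mu_j^2+\gamma\Lambda^2+\frac\gamma2H_N.
\]
The first claim follows from $\bar\tau_N\le F_T$, $\norm{\w_1-\w}\le\norm\w$, $H_N\le\Lambda^2$ and $\frac32\gamma=6\eta/M$.

For the second claim, $\mu_j\le2T/N$ and $\Lambda=T$, so $\sum_j\mu_j^2\le2T^2/N$. Thus
\[
T\cdot R(T)\le\frac1{2\eta}+\frac{14\eta T^2}N\le\frac{6T}{\sqrt N}.
\]
Finally $\norm{\vv_i}\le2\gamma MT=8\eta T$, so every query has norm at most $1+12\eta T\le4\sqrt T$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}
We use the following guarantee for FISTA \cite[Theorem 4.4]{BT09}. Let $\Phi$ be convex with an $L$-Lipschitz gradient, and let $\z^\ast$ minimize it over $\W$. Started from $\z_0\in\W$, the method uses $K$ gradients and returns $\z_K\in\W$ with
\[
\Phi(\z_K)-\Phi(\z^\ast)\le\frac{2L\norm{\z_0-\z^\ast}^2}{(K+1)^2}.
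\]
Its queries have the form $\z+\theta(\z-\z')$ with $\z,\z'\in\W$ and $\theta\in[0,1]$, so they have norm at most $3$. If $\Phi$ is $\lambda$-strongly convex and $K=\lfloor4\sqrt{L/\lambda}\rfloor$, it follows that $\norm{\z_K-\z^\ast}\le\frac12\norm{\z_0-\z^\ast}$.

Use $N$ epochs of length at most $\mu=2T/N$, and define $f_j$ and $c_j$ as in Appendix~\ref{app:loo}. Let $\lambda=4T/\sqrt N$, and let $\w_j^\ast$ minimize $\Phi_j=f_j+\frac\lambda2\norm\cdot^2$ over $\W$. The learner plays $\w_j$ in epoch $j$, starting with $\w_1=\w_0^\ast=\Pi_\W(\zero)$. It obtains $\w_{j+1}$ by running $K$ steps of FISTA on $\Phi_j$ from $\w_j$, with $L=\beta T+\lambda$. Since $L/\lambda\le\frac54\beta\sqrt N$, we have $K\le5\sqrt\beta N^{1/4}$, which gives the bound on the number of calls.

The rest follows the FTRL analysis of \cite{KNJ14}. Adding the strong convexity inequalities for $\Phi_j$ and $\Phi_{j-1}$ at their minimizers gives
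\[
\lambda\norm{\w_j^\ast-\w_{j-1}^\ast}^2\le c_j(\w_{j-1}^\ast)-c_j(\w_j^\ast),
\]
so $\norm{\w_j^\ast-\w_{j-1}^\ast}\le\mu/\lambda$. By induction, $\norm{\w_j-\w_{j-1}^\ast}\le\mu/\lambda$ and $\norm{\w_j-\w_j^\ast}\le2\mu/\lambda$ for all $j$. Also $c_j(\w_j^\ast)\le\Phi_j(\w_j^\ast)-\Phi_{j-1}(\w_{j-1}^\ast)$, and so $\sum_jc_j(\w_j^\ast)\le\min_\W F_T+\lambda/2$. We conclude that
\[
T\cdot R(T)\le\frac\lambda2+\frac{2N\mu^2}\lambda=\frac{4T}{\sqrt N}.
\]
This proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:struct}}
\label{app:struct}
Non-negativity and the dependence on two blocks are immediate. The functions $a_j,b_j,m_j$ are convex, and $\bar\zeta_j:=a_j-b_j$ is linear, since it is the mean of block $j$ (and $\bar\zeta_0=0$).

\medskip\noindent\textbf{Part 1.} Let $X_j=2m_j+b_j-p_j$. Then
\begin{equation}
\label{eq:XA}
X_j=2m_j+\max\{-\bar\zeta_j,\ b_j-\tfrac12\},\qquad A_j=\max\{4b_{j-1},\ X_j-4\bar\zeta_{j-1}\},
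\end{equation}
so $X_j$ and $A_j$ are convex. Expanding the sum of the two maxima in the definitions of $A_j$ and $P_j$,
\[
A_j+P_j=4b_{j-1}+\max\{p_j,\ \ 4a_{j-1},\ \ 2m_j+b_j-4a_{j-1},\ \ X_j\}.
\]
The second and third entries have average $m_j+b_j/2\ge a_j\ge p_j$. The first entry can therefore be dropped, and
\begin{equation}
\label{eq:AP}
A_j+P_j=\max\{4a_{j-1}+4b_{j-1},\ \ 2m_j+b_j-4\bar\zeta_{j-1},\ \ X_j+4b_{j-1}\}.
\end{equation}
Each entry of \eqref{eq:AP} is convex and at most $7\norm\zeta_\infty$. Finally, $A_j+\theta P_j=(1-\theta)A_j+\theta(A_j+P_j)$.

\medskip\noindent\textbf{Part 2.} The functions $a_j,b_j,p_j,\bar\zeta_j$ are $(1/\sqrt q)$-Lipschitz, and $m_j$ is $1$-Lipschitz. This gives the claim for $P_j$. By \eqref{eq:XA} and $q\ge4$, the Lipschitz constant of $A_j$ is at most $2+5/\sqrt q\le5$.

\medskip\noindent\textbf{Part 3.} Every hidden coordinate lies in $[\frac34-\frac1{36},1)=[\frac{13}{18},1)$. In each block $j\ge J$, at least three quarters of the coordinates are hidden. Hence $a_j\ge\frac{13}{24}>\frac12$ and $p_j=\frac12$ for $j\ge J$. Hidden coordinates are positive, so they do not contribute to any $b_j$. There are three cases.
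\begin{itemize}
\item If $j<J$, then $A_j$ and $P_j$ involve no hidden coordinates.
\item If $j>J$, then $b_j=0$ and $m_j<1$. Thus $X_j<\frac32<4a_{j-1}$, and $A_j=4b_{j-1}$.
\item If $j=J$, then $P_J=\max\{\frac12,4a_{J-1}\}$, and $A_J$ depends on hidden coordinates only through $m_J$. Since $\frac2{9q}<\frac1{4q}$, the largest hidden coordinate of block $J$ is $\zeta_{J,K+1}$. So $m_J=\max_{k\le K+1}(\zeta_{J,k})_+$.
\end{itemize}
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We construct a distribution over sequences on which every deterministic learner has large expected regret. The theorem follows by conditioning on the learner's random bits and then averaging. Let $Q\le Nr/2$ be the budget of calls, and set
\[
q=4r,\qquad\sigma=\frac1{20q},\qquad s=\Big\lfloor\frac T{2N}\Big\rfloor,\qquad C=15000,\qquad\Delta=\frac s{C\sqrt N}.
\]
Note that $T/4\le Ns\le T/2$.

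\subsection{The Random Sequence}
Let $n=\lceil800\rho^2Nq^3\ln(20Nq(Q+T))\rceil$ and $d=Nqn$. Give each pair $(j,k)$, with $j\le N$ and $k\le q$, its own set of $n$ coordinates of $\R^d$. Let $\uu_{j,k}$ have independent uniform entries $\pm n^{-1/2}$ on those coordinates and zeros elsewhere. These vectors are independent and orthonormal. The affine map $\zeta:\R^d\to\R^{N\times q}$ given by
\[
\zeta_{j,k}(\w)=1-\frac k{4q}-\sqrt{Nq}\,\ip{\uu_{j,k}}\w
\]
is $\sqrt{Nq}$-Lipschitz.

Let $\xi\in\R^{N\times q}$ have independent coordinates, each with density $\sigma^{-1}\cos^2(\frac{\pi x}{2\sigma})$ on $[-\sigma,\sigma]$. For a Lipschitz function $f$ on $\R^{N\times q}$, put $\tilde f(\zeta)=\E f(\zeta+\xi)$. This operation is linear, and it preserves convexity, non-negativity and Lipschitz constants. The joint density $\nu$ of $\xi$ is continuously differentiable with compact support, so $\tilde f$ is twice continuously differentiable and
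\[
\nabla^2\tilde f(\zeta)\,\e=-\E\big[\nabla f(\zeta+\xi)\,\ip{\nabla\log\nu(\xi)}\e\big]\qquad\text{for every vector }\e.
\]
The coordinates of $\nabla\log\nu(\xi)$ are independent, with mean zero and variance $\int_{-\sigma}^\sigma\pi^2\sigma^{-3}\sin^2(\frac{\pi x}{2\sigma})\,dx=\pi^2/\sigma^2$. By the Cauchy--Schwarz inequality, if $f$ is $L$-Lipschitz then $\nabla\tilde f$ is $(\pi L/\sigma)$-Lipschitz.

In each of the first $Ns$ rounds, the penalty is
\[
\LL_t(\w)=\frac\Delta{Ns}\sum_{j=1}^N\tilde A_j(\zeta(\w)).
\]
The next $Ns$ rounds form $N$ \emph{periods} of $s$ rounds. In each round of period $j$, the penalty is
\[
\LL_t(\w)=\frac\Delta s\,\tilde P_j(\zeta(\w)).
\]
Any remaining rounds have penalty zero. All penalties are non-negative.

\subsection{Stability and Smoothness}
Every cumulative loss has the form
\[
F_t=\min\Big\{\frac t{Ns},1\Big\}\cdot\Delta\sum_{j=1}^N\big(\tilde A_j+\theta_{j,t}\tilde P_j\big)\circ\zeta,\qquad\theta_{j,t}\in[0,1],
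\]
and is convex by part~1 of Lemma~\ref{lem:struct}.

The terms with even $j$ depend on disjoint sets of coordinates, and so do those with odd $j$. By part~2 of the lemma, $\sum_j\tilde A_j$ is therefore $10\sqrt N$-Lipschitz. The two kinds of penalty have Lipschitz constants at most
\[
\frac\Delta{Ns}\cdot10\sqrt N\cdot\sqrt{Nq}=\frac{10}C\sqrt{\frac qN}\le1\qquad\text{and}\qquad\frac\Delta s\cdot\frac4{\sqrt q}\cdot\sqrt{Nq}=\frac4C\le1,
\]
where we used $q\le4N$. Thus the sequence is stable.

Each $A_j+\theta P_j$ is $7$-Lipschitz. Splitting by parity again, the gradient of $\sum_j(\tilde A_j+\theta_{j,t}\tilde P_j)$ is $(14\pi/\sigma)$-Lipschitz. So the gradient of $F_t/t$ has Lipschitz constant at most
\[
\frac\Delta{Ns}\cdot\frac{14\pi}\sigma\cdot Nq=\frac{4480\pi}C\cdot\frac{r^2}{\sqrt N}\le\frac{r^2}{\sqrt N}.
\]

\subsection{What the Learner Can See}
We compare the real game with a simulated one. The simulator has a state $(J,K)$, initially $(1,0)$, which determines the hidden pairs as in part~3 of Lemma~\ref{lem:struct}. The vectors $\uu_{j,k}$ of all other pairs have been \emph{revealed}. The simulator follows three rules.
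\begin{enumerate}
\item On a call, it reveals $\uu_{J,K+1}$ and answers as if all vectors not yet revealed were zero. It then increases $K$ by one. If now $K=r$, it reveals the rest of block $J$ and moves to the state $(J+1,0)$.
\item Just before the first play of period $j$, if $J<j$, it reveals all blocks before $j$ and moves to the state $(j,0)$.
\item Once $J=N+1$, every vector has been revealed and it answers truthfully.
\end{enumerate}
Say that a query or a play $\z$ is \emph{blind} if $\sqrt{Nq}\,|\ip{\uu_{j,k}}\z|\le\sigma$ for every pair $(j,k)$ that is hidden when $\z$ is submitted.

In the simulated game, the current state and the learner's next point are functions of the vectors revealed so far. Given these vectors, the hidden ones still have their original distribution. Since $\norm\z\le\rho$, Hoeffding's inequality shows that a given hidden pair violates blindness with probability at most
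\[
2\exp\Big(-\frac{n\sigma^2}{2\rho^2Nq}\Big)\le\frac1{10Nq(Q+T)}.
\]
There are at most $Q+T$ points and $Nq$ pairs. Hence the event $\mathcal E$ that all points in the simulated game are blind has probability at least $9/10$.

We claim that on $\mathcal E$ every simulated answer is correct. Consider a blind query $\z$ in a state $(J,K)$ with $J\le N$. By rule~2, no period after the $J$-th has begun, so the queried loss involves only $\tilde A_1,\ldots,\tilde A_N$ and $\tilde P_1,\ldots,\tilde P_J$. Since $2\sigma<\frac1{9q}$, for all $\z'$ in a neighborhood of $\z$ and all values of $\xi$, the point $\zeta(\z')+\xi$ lies in the set described in part~3 of Lemma~\ref{lem:struct}. It stays in that set if we replace the hidden vectors other than $\uu_{J,K+1}$ by zero. By the lemma, this replacement does not change the queried loss near $\z$. So it changes neither the value nor the gradient at $\z$, which proves the claim. By induction on the calls, the real and simulated games coincide on $\mathcal E$.

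\subsection{The Regret}
Assume that $\mathcal E$ holds. Throughout period $j$ we have $J\ge j$. Call the period \emph{solved} if $J>j$ at one of its plays. Rule~2 cannot move the state past block $j$ before period $j+1$. So if period $j$ is solved, then $r$ calls were made while $J=j$. These calls are distinct for different $j$, and hence at most $Q/r\le N/2$ periods are solved.

In an unsolved period $j$, every play $\w_t$ is blind and is made with $J=j$. Part~3 of Lemma~\ref{lem:struct} gives $\tilde P_j(\zeta(\w_t))\ge\frac12$, so the learner pays at least $\Delta/2$ in that period. As all penalties are non-negative,
\[
\E\sum_{t=1}^T\LL_t(\w_t)\ge\frac9{10}\cdot\frac N2\cdot\frac\Delta2=\frac{9N\Delta}{40}.
\]
On the other hand, the vector $\w^\ast=(Nq)^{-1/2}\sum_{j,k}(1-\frac k{4q})\uu_{j,k}$ lies in the unit ball and has $\zeta(\w^\ast)=0$. By part~1 of Lemma~\ref{lem:struct},
\[
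F_T(\w^\ast)=\Delta\sum_{j=1}^N\E\,(A_j+P_j)(\xi)\le7\sigma N\Delta\le\frac{N\Delta}{10}.
\]
Therefore
\[
\E R(T)\ge\frac{N\Delta}{8T}=\frac{Ns}{8CT\sqrt N}\ge\frac1{32C\sqrt N}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $\psi=\min\{Q^{-1/4},(\beta/Q^2)^{1/5}\}$, so that $\psi\le1$.

\medskip\noindent\textbf{Upper bound.} Theorem~\ref{thm:loo} with $N=M=\min\{T,\lfloor\sqrt Q\rfloor\}$ uses at most $Q$ calls and gives regret $\OO(T^{-1/2}+Q^{-1/4})$. For finite $\beta$, let $N=\min\{T,\lfloor(Q/(5\sqrt\beta))^{4/5}\rfloor\}$. If $N\ge1$, Theorem~\ref{thm:smooth} uses at most $Q$ calls and gives regret $\OO(T^{-1/2}+(\beta/Q^2)^{1/5})$. If $N=0$, then $\beta/Q^2>1/25$, and the same bound holds because always playing $\Pi_\W(\zero)$ has regret at most $1$. The better of the two learners has regret $\OO(T^{-1/2}+\psi)$.

\medskip\noindent\textbf{Lower bound.} First let $\W$ be the unit ball of $\R^T$, and let $\LL_t(\w)$ be the $t$-th coordinate of $\w$ times an independent random sign. Every learner has expected total penalty $0$, while $\min_\W F_T=-\sqrt T$. Thus $R^\ast\ge T^{-1/2}$.

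Next let $N=\lceil4\psi^{-2}\rceil\le5\psi^{-2}$. If $N>T/2$, then $\psi\le\sqrt{10/T}$ and the first bound suffices. Otherwise let $r=\min\{N,\lfloor\sqrt\beta N^{1/4}\rfloor\}$, with $r=N$ if $\beta=\infty$. Then $r\ge1$ and $r^2/\sqrt N\le\beta$. Since $N\ge4\sqrt Q$ and $N\ge4(Q^2/\beta)^{2/5}$,
\[
Nr\ge\min\big\{N^2,\ \tfrac12\sqrt\beta N^{5/4}\big\}\ge2Q.
\]
Theorem~\ref{thm:lower} now gives $R^\ast\ge c/\sqrt N\ge c\psi/\sqrt5$. \qed

\section{Proofs of Lemma~\ref{lem:exchange} and Theorem~\ref{thm:exchange}}
\label{app:exchange}
\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the sorted values of $\phi_{1:n-1}$, and set $\lambda_0=+\infty$ and $\lambda_n=-\infty$. Since $n\notin I$, we have $\phi_{i^+}\ge\phi_n$.

The first difference equals $\max\{\phi_n,\lambda_{k+1}\}$. If $k<n-1$, then $I$ misses one of the $k+1$ largest entries of $\phi_{1:n-1}$, so $\phi_{i^+}\ge\lambda_{k+1}$. This proves the first inequality.

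The second difference equals $(\phi_n-\lambda_k)_+$. We have $\phi_{i^-}\le\phi_{i^+}$ by the choice of $i^-$. We also have $\phi_{i^-}\le\lambda_k$, since the smallest of any $k$ entries of $\phi_{1:n-1}$ is at most $\lambda_k$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Suppose that \eqref{eq:cert} holds and $\sum_t\norm{\g_t}^2\le S$. By \eqref{eq:lin} and the standard analysis of online gradient descent \cite{Zinkevich03}, the updates $\w_{t+1}=\Pi_\W(\w_t-\eta\g_t)$ from $\w_1=\Pi_\W(\zero)$ have total regret at most $\frac1{2\eta}+\frac{\eta S}2$. For $\eta=1/\sqrt S$ this equals $\sqrt S$. It remains to verify \eqref{eq:cert} and to bound $S$.

\medskip\noindent\textbf{\preck and PRBEP.} In both cases $k_t-k_{t-1}\in\{0,1\}$, so the set $I_t$ held after round $t$ has $k_t$ elements. Define $\tau_t$ by replacing the top-$k_t$ sum in \eqref{eq:prec} with the sum over $I_t$. Then $\tau_t$ is affine, $\tau_t\le F_t$, and $\nabla\tau_t-\nabla\tau_{t-1}$ is the vector $\g_t$ of Algorithm~\ref{algo:xgd}. Lemma~\ref{lem:exchange} gives the second condition in \eqref{eq:cert}. Since $\norm{\g_t}\le6$, we may take $S=36T$. The running time is dominated by computing $t$ scores.

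\medskip\noindent\textbf{pAUC.} For a positive $i$ and a negative $j$, let $\phi_{ij}(\w)=(1-\w^\top(\x_i-\x_j))_+$. For each positive $i$ we keep a set $I_i$ of $\lceil\kappa t_-\rceil$ negatives. When $j$ enters $I_i$ in round $t$, we record an affine piece $\chi_{ij}$ of $\phi_{ij}$ that is active at $\w_t$. This takes one bit, and $\chi_{ij}\le\phi_{ij}$ everywhere. The function $\tau_t=\sum_i\sum_{j\in I_i}\chi_{ij}$, formed after round $t$, is thus affine and lies below $F_t$. The sets are updated as follows.
\begin{itemize}
\item If point $t$ is positive, its set is initialized to the $\lceil\kappa t_-\rceil$ negatives with the largest $\phi_{tj}(\w_t)$. Then $\tau_t(\w_t)-\tau_{t-1}(\w_t)=\LL_t(\w_t)$ and $\norm{\g_t}\le2\lceil\kappa T_-\rceil$.
\item If point $t$ is negative, we apply Lemma~\ref{lem:exchange} to the values $\phi_{ij}(\w_t)$, separately for each positive $i$. We add the maximizer $j^+$ to $I_i$, and we remove the minimizer $j^-$ if $\lceil\kappa t_-\rceil$ has not increased. Since $\chi_{ij^+}(\w_t)=\phi_{ij^+}(\w_t)$ and $\chi_{ij^-}(\w_t)\le\phi_{ij^-}(\w_t)$, the lemma gives $\tau_t(\w_t)-\tau_{t-1}(\w_t)\ge\LL_t(\w_t)$. Here $\norm{\g_t}\le4T_+$.
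\end{itemize}
We may therefore take $S=4T_+\lceil\kappa T_-\rceil^2+16T_-T_+^2$. Dividing $\sqrt S$ by $T_+\lceil\kappa T_-\rceil$ gives the stated bound. A round computes $t$ scores, performs $\OO(t+t_+t_-)$ scalar operations on them, and forms $\g_t$ as a sum of $\OO(t)$ signed data vectors.
\end{proof}

\end{document}
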